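# An exact invariance principle and sharp deconvolution with nearly Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Normal approximation in a probability metric does not survive deconvolution. We prove an invariance principle that does. Let $S$ be a walk in $\mathbb R^d$ with independent centered steps $\xi_t$, and let $G$ be the Gaussian walk with the same covariances. We construct a path $U$ independent of $S$, and a path $V$ independent of $G$, such that $S+U$ and $G+V$ have exactly the same law and
$$\mathbb E\max_t|U_t|^p+\mathbb E\max_t|V_t|^p\le C\sum_t\mathbb E|\xi_t|^p,\qquad 2\le p\le3 .$$
Larger $p$ is allowed when more moments match, and Lindeberg's condition suffices for $U,V\to0$. For $k$ identically distributed steps the optimal size is $k^{1/r}$, where $r$ is the order of the first non-Gaussian moment. We then determine the identification moduli and minimax Wasserstein rates for deconvolution when the error is a sum of small independent errors of unknown laws. The logarithmic ambiguity of a Wasserstein neighborhood of the Gaussian becomes polynomial. For $n$ observations, an order of $(\log n)^3$ elementary errors is necessary and sufficient to retain the Gaussian minimax rate.

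**Keywords:** strong invariance principle; convolution quotients; Gaussian deconvolution; partial identification; Wasserstein distance.

**2020 Mathematics Subject Classification:** 60F17, 62G07; 60E10, 62C20.

## 1 Introduction and error regimes

A measurement error is usually modeled as Gaussian because it is a sum of many small independent contributions. For deconvolution this argument has a gap. The central limit theorem says that two error laws are close, but deconvolution can amplify their difference enormously. Schubr [19, Theorem 7.1] quantified this. If the error is only known to be within $W_1$ distance $\eta$ of a Gaussian, then even strongly log-concave latent laws are identified only to order $[\log(1/\eta)]^{-3/2}$.

The same paper handles an unknown Gaussian covariance through the identity $\gamma_\Sigma*\gamma_{D_-}=\gamma_{\Sigma'}*\gamma_{D_+}$. Here $\gamma_\Sigma$ is the centered Gaussian law with covariance $\Sigma$, and $D_\pm$ are the spectral parts of $\Sigma-\Sigma'$. An exact convolution identity is unaffected by deconvolution. We show that the central limit theorem, and the invariance principle for the entire path, can be put in this form.

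A path is an element $x=(x_1,\dots,x_k)$ of $(\mathbb R^d)^k$, with norm $\|x\|=\max_t|x_t|$. For a random path put $\|U\|_p=(\mathbb E\|U\|^p)^{1/p}$. Wasserstein distances $W_p$ use this norm on paths and the Euclidean norm on $\mathbb R^d$. A **completion** of two random paths $(S,S')$ is a pair $(U,V)$ such that
$$S+U\overset{d}{=}S'+V,\qquad U\text{ is independent of }S,\qquad V\text{ is independent of }S' .$$
The swap $U\overset d=S'$, $V\overset d=S$ is always a completion. The question is how small a completion can be. In every distributional identity below, the summands on each side are independent.

**Theorem 1.1 (Exact invariance principle).** *Let $m\ge2$ be an integer, let $m\le p\le m+1$, and put $w(x)=\min\{|x|^p,|x|^{m+1}\}$. Let $(\xi_t)_{t\le k}$ and $(\xi'_t)_{t\le k}$ be sequences of independent vectors in $\mathbb R^d$, with partial-sum paths $S$ and $S'$. Suppose that $\xi_t$ and $\xi_t'$ have the same mixed moments up to order $m$, and that $h>0$ satisfies*
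$$\sum_{t=1}^k\big[\mathbb Ew(\xi_t/h)+\mathbb Ew(\xi_t'/h)\big]\le1 .$$
*Then $(S,S')$ has a completion with $\|U\|_p+\|V\|_p\le Ch$, where $C$ depends only on $d,m,p$.*

The constant does not depend on $k$. The steps may be lattice-valued, and their covariances may be singular.

**Corollary 1.2 (Gaussian completion and cancellation).** *Let $S$ have independent centered square-integrable steps $\xi_t$, and let $G$ be the Gaussian walk with the same covariances.*

*(a) For $2\le p\le3$, the pair $(S,G)$ has a completion with*
$$\|U\|_p+\|V\|_p\le C_{d,p}\Big(\sum_t\mathbb E|\xi_t|^p\Big)^{1/p}. \tag{1}$$
*The same holds for $p>3$ if each step has Gaussian moments of all orders below $p$.*

*(b) For a triangular array with bounded total variance that satisfies Lindeberg's condition, there are completions with $\|U\|_2+\|V\|_2\to0$.*

*(c) Let $X,X'$ be arbitrary random paths with $X+S\overset d=X'+G$. For every completion of $(S,G)$ and every $p\ge1$,*
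$$X+V\overset d=X'+U,\qquad W_p(X,X')\le\|U\|_p+\|V\|_p .$$

Part (c) bounds the bias caused by treating accumulated errors as Brownian. It assumes nothing about the latent path.

**Theorem 1.3 (Sharp order for a fixed step law).** *Let the steps be real and identically distributed, with mean zero and variance one. Let $r\ge3$ be the order of their first moment that differs from the standard Gaussian one, and assume $\mathbb E|\xi_1|^r<\infty$. For $1\le p\le r$ and all large $k$,*
$$\inf_{S+U\overset d=G+V}\big(\|U\|_p+\|V\|_p\big)\ \asymp\ \sup_{X+S\overset d=X'+G}W_p(X,X')\ \asymp\ k^{1/r},$$
*with constants depending on the step law.*

The order is $k^{1/3}$ for a skewed walk and $k^{1/4}$ for the simple symmetric walk. For ordinary couplings of bounded steps it is $\log k$ [8].

We now turn to deconvolution in $\mathbb R^d$. Fix $\sigma>0$. An *admissible error* is the law of a finite sum $Z+\xi_1+\dots+\xi_k$ of independent centered vectors, where $Z$ is Gaussian and the total covariance is at most $\sigma^2I$. The number of summands and all their laws are unknown. Let $\mathcal E_\beta$ consist of the admissible errors with $\sum_t\mathbb E|\xi_t|^3\le\beta$. Let $\mathcal B_\tau$ consist of those with $|\xi_t|\le\tau$ for every $t$.

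Fix $M\ge\int|x|^3d\gamma_I$ and $0<c_0<1<C_0$. We use two classes of centered latent laws:
$$\mathcal P_\zeta=\{f:\ \|\operatorname{Cov}f-I\|_{\rm F}\le\zeta,\ \ \mathbb E_f|X|^3\le M\},$$
$$\mathcal F_\zeta=\{f:\ \|\operatorname{Cov}f-I\|_{\rm F}\le\zeta,\ \ \log f\in C^2(\mathbb R^d),\ \ c_0I\preceq -D^2\log f\preceq C_0I\}.$$
The first imposes no regularity. The second is the curvature class of [19]. For a latent class $\mathcal A$ and an error class $\mathcal E$, define
$$\mathfrak M(\mathcal A,\mathcal E,\delta)=\sup\{W_2(f,g):\ f,g\in\mathcal A,\ E,E'\in\mathcal E,\ W_1(f*E,g*E')\le\delta\}.$$
Write $\lambda(\delta)=[\log(1/\delta)]^{-1/2}$ and $\lambda(0)=0$.

**Theorem 1.4 (Sharp identification with elementary errors).** *For all sufficiently small $\zeta,\beta,\tau,\delta\ge0$,*
$$\mathfrak M(\mathcal P_\zeta,\mathcal E_\beta,\delta)\asymp\zeta^{1/2}+\beta^{1/3}+\lambda(\delta), \tag{2}$$
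$$\mathfrak M(\mathcal F_\zeta,\mathcal B_\tau,\delta)\asymp\zeta+\tau+\lambda(\delta)^3 . \tag{3}$$
*The constants depend only on $d,\sigma,M,c_0,C_0$.*

**Theorem 1.5 (Minimax rates).** *Observe $n$ independent variables with law $f*E$, where both $f$ and $E$ are unknown. For $q=1,2$ and all large $n$, the minimax value of $\mathbb EW_2(\widehat f,f)^q$ is comparable to the $q$-th power of the rate in the last two rows below, uniformly in small $\zeta,\beta,\tau$.*

| Error model | Latent class | Minimax $W_2$ order |
|---|---|---|
| $W_1$-ball of radius $\eta$, with $\sigma>1$ (from [19]) | $\mathcal F_\zeta$ | $\zeta+[\log(1/\eta)]^{-3/2}+(\log n)^{-3/2}$ |
| $\mathcal B_\tau$ | $\mathcal F_\zeta$ | $\zeta+\tau+(\log n)^{-3/2}$ |
| $\mathcal E_\beta$ | $\mathcal P_\zeta$ | $\zeta^{1/2}+\beta^{1/3}+(\log n)^{-1/2}$ |

For a normalized sum of $k$ independent copies of a bounded skewed variable, $\eta$, $\beta$ and $\tau$ all have order $k^{-1/2}$. Take $\zeta=0$. The first row then retains the Gaussian rate only when $k$ is at least a power of $n$. The last two rows retain it exactly when $k\gtrsim(\log n)^3$. On the curvature class, the ambiguity after deconvolution has the ordinary Berry–Esseen order $k^{-1/2}$.

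### 1.1 Relation to earlier work

Strong approximation constructs $S$ and $G$ on one probability space with $S-G$ small. The optimal bounds are due to Komlós, Major and Tusnády [8] and, in moment form, to Sakhanenko [17]. Einmahl [6] gives a multivariate estimate, and [3, 7] contain recent couplings of sums. A completion yields a coupling with $\|S-G\|_p\le\|U\|_p+\|V\|_p$, so (1) contains Sakhanenko's inequality for $p\le3$. The converse implication fails: by Corollary 1.2(c), the example in [19, Theorem 7.1] is $\eta$-close to a Gaussian but has only logarithmically small completions. I know of no earlier invariance principle with independent errors.

Ruzsa and Székely [16] showed how to represent signed kernels as convolution quotients of positive ones. Related qualitative arguments occur in Mattner's characterization of cumulants [11] and in the work of Pomatto, Strack and Tamuz on independent noise [14]. The positivity repair in Lemma 2.2 is of this type. Lemma 2.1 is the standard factorization of quasi-infinitely divisible laws [10]. Nested time blocks are familiar from [8]. The new steps are a hierarchical noise that confines all Fourier variables at once, and a way to move signed jumps in time at small cost.

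Misspecified errors in deconvolution are studied by Meister [12], Caillerie et al. [2] and Schubr [19]. The known-noise rate $(\log n)^{-1/2}$ and its inverse inequality are due to Dedecker and Michel [5] and Nguyen [13]. The case $\tau=0$ of (3) is Theorem 1.1 of [19]. From that paper we also borrow the covariance completion, the three types of lower-bound pair, and the minimum-distance estimator.

## 2 Analytic tools for completions

In Sections 2 and 3, constants depend only on $d,m,p$ unless indicated. We write $\|\cdot\|_{\rm TV}$ for the total variation norm, $\psi_\pm$ for the Jordan parts of a signed measure, and $e^\psi$ for its convolution exponential.

Let $J_t(y)$ be the path equal to $0$ before time $t$ and to $y$ from time $t$ on. Fourier transforms on paths use the pairing $\sum_t\theta_t\cdot(x_t-x_{t-1})$, with $x_0=0$. Thus $\delta_{J_t(y)}$ has transform $e^{i\theta_t\cdot y}$.

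For a finite signed measure $\psi$ on paths with total mass zero, define
$$\operatorname{cost}(\psi)=\inf\{\|U\|_p+\|V\|_p:\ \mathcal L(U)*e^\psi=\mathcal L(V)\}.$$
Adding independent pairs shows that the cost is subadditive. We use Rosenthal's inequality [15] for independent nonnegative variables:
$$\Big\|\sum_jT_j\Big\|_p\le C\sum_j\mathbb ET_j+C\Big(\sum_j\mathbb ET_j^p\Big)^{1/p}. \tag{4}$$

**Lemma 2.1 (Poisson completion).** *We have*
$$\operatorname{cost}(\psi)\le C\int\|x\|\,d|\psi|+C\Big(\int\|x\|^p\,d|\psi|\Big)^{1/p}.$$

*Proof.* The measures $\psi_-$ and $\psi_+$ have equal mass. Take $U$ and $V$ compound Poisson with these respective intensities. The bound is (4) in the Poisson limit. □

The next lemma is the main step. Its bound has no power of the total jump intensity $\Lambda$.

**Lemma 2.2 (Moving jumps in time).** *Let $a>0$ and $\Lambda,N\ge2$. Partition $\{1,\dots,k\}$ into at most $N$ intervals, called blocks, and let $\pi(t)$ be the last point of the block containing $t$. Let $\nu$ be a signed measure on $\{1,\dots,k\}\times\{|y|\le a\}$ with $\|\nu\|_{\rm TV}\le\Lambda$. Suppose each block has $|\nu|$-mass at most $\varepsilon=\Lambda^{-4d-4}$. Then*
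$$\psi=\int\big(\delta_{J_t(y)}-\delta_{J_{\pi(t)}(y)}\big)\,\nu(dt,dy)$$
*satisfies $\operatorname{cost}(\psi)\le Ca(\log N)^3$.*

*Proof.* Collect consecutive blocks into groups, closing a group as soon as its mass reaches $1/\Lambda$. There are $\Gamma\le\min\{N,2\Lambda^2\}$ groups. Their masses satisfy $\lambda_g\le2/\Lambda\le1$, so $\sum_g\lambda_g^2\le2$. Decompose $\nu=\sum\nu_g$ and $\psi=\sum\psi_g$ accordingly. Note that $\|\psi_g\|_{\rm TV}\le2\lambda_g$.

*A noise that hides the move.* Fix a group, and let $t_1<\dots<t_j$ be the last points of its blocks. Number the cells $[t_l,t_{l+1})$ from right to left. Let $\mathcal I$ be the family of unions of cells whose numbers form a dyadic interval, and put $b=\lceil\log_2N\rceil$. Then $|\mathcal I|\le2N$, and every time lies in at most $b$ members of $\mathcal I$. Each interval $[t_l,t_j)$ is a disjoint union of at most $b$ members.

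Take independent vectors $Y_I$, $I\in\mathcal I$, with density proportional to $e^{-|y|/(ab)}$. Take an independent $Y_0$ uniform on the ball of radius $a/\Gamma$. With $\omega=((Y_I),Y_0)$, define the path
$$H(\omega)=\sum_{I\in\mathcal I}Y_I\mathbf 1_I+J_{t_j}(Y_0).$$
Adding $J_{\pi(t)}(y)$ to $H$ amounts to translating $Y_0$ and at most $b$ of the $Y_I$ by $y$. Let $P_0$ be the law of $\omega$ when $Y_0$ is instead uniform on the ball of radius $2a$. The translated vector has a density $L_{t,y}(\omega)\le e(2\Gamma)^d$ with respect to $P_0$.

Independently, let $\mathsf N$ be a Poisson process with intensity $\mu=|\nu_g|/\varepsilon$, and put
$$H'(\mathsf N)=\sum_{(t,y)\in\mathsf N}\big[J_t(y)-J_{\pi(t)}(y)\big].$$
Let $A$ be the law of $H+H'$. For bounded $F$ and $u$, the Mecke formula [9, Theorem 4.1] gives
$$\int\mathbb E[F(\mathsf N+\delta_z)-F(\mathsf N)]\,u(z)\,\mu(dz)=\mathbb E\Big[F(\mathsf N)\int u\,d(\mathsf N-\mu)\Big].$$
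Apply it for fixed $\omega$, with $u_\omega(t,y)=L_{t,y}(\omega)\,d\nu_g/d\mu$. For every bounded function $\Phi$ on paths,
$$\int\Phi\,d(A*\psi_g)=\mathbb E_{P_0}\mathbb E\Big[\Phi\big(H(\omega)+H'(\mathsf N)\big)\int u_\omega\,d(\mathsf N-\mu)\Big].$$
The last integral is centered and has variance $\int u_\omega^2\,d\mu\le C\Gamma^{2d}\varepsilon$. Hence $\|A*\psi_g\|_{\rm TV}\le C\Gamma^d\sqrt\varepsilon\le C/\Gamma$. With $\rho_g=\|A*\psi_g\|_{\rm TV}+\lambda_g^2$, we obtain
$$\sum_g\rho_g\le C. \tag{5}$$

Under $A$, a path vanishes before the group, is constant from $t_j$ on, and has terminal value of length at most $a/\Gamma$. Moreover $\|H\|\le b\max_I|Y_I|+a$. The norm $\|H'\|$ is at most $a$ times the largest number of Poisson points in a block, and each such number has mean at most one. Bounding the exponential of a maximum by a sum gives
$$\int e^{\|x\|/(2ab^2)}\,dA\le CN^2. \tag{6}$$

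*Restoring positivity.* Put
$$R=|A*\psi_g|+A*\sum_{l\ge2}|\psi_g|^{*l}/l!,$$
so that $|A*e^{\psi_g}-A|\le R$. Define
$$\mathsf U=A+R*e^{(\psi_g)_-},\qquad \mathsf V=\mathsf U*e^{\psi_g}=A*e^{\psi_g}+R*e^{(\psi_g)_+}.$$
Since $e^{(\psi_g)_+}\ge\delta_0$, both measures are nonnegative. They have the same mass, which is at least one. Let $U_g,V_g$ have the normalized laws. Both laws are bounded above by
$$A+2R*e^{|\psi_g|}\le2A*e^{2|\psi_g|}.$$
Every factor $|\psi_g|$ adds one jump of length at most $a$ inside the group. Let $T_g$ be the length of the terminal value of $U_g$. The first majorant gives
$$\mathbb ET_g^s\le(a/\Gamma)^s+C\rho_ga^s,\qquad s=1,p .$$
The second majorant and (6) give $\mathbb Ee^{\|U_g\|/(2ab^2)}\le CN^2$. The same bounds hold for $V_g$.

*Summing the groups.* Take independent sums $U=\sum U_g$ and $V=\sum V_g$. Then $\mathcal L(U)*e^\psi=\mathcal L(V)$. Each $U_g$ changes only inside its own group, so
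$$\|U\|\le\sum_gT_g+\max_g\|U_g\|.$$
By (4) and (5), the first term has $L^p$ norm at most $Ca$. The second has exponential moment at most $CN^3$ at scale $2ab^2$, and hence $L^p$ norm at most $Cab^2\log N$. The path $V$ is treated identically. □

Fix a real even Schwartz function $\chi$ on $\mathbb R^d$ whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. Put $\chi_R(y)=R^d\chi(Ry)$. Signed measures on $\mathbb R^d$ with finite norm $\|\mu\|_*=\int(1+|y|)^p\,d|\mu|$ form a commutative Banach algebra under convolution. Write $r=m+1$.

**Lemma 2.3 (Moment cancellation).** *Suppose the signed measure $\mu$ has vanishing moments of orders $0,\dots,m$, and $\int w\,d|\mu|\le\beta$. For $R\ge1$, let $\kappa=\chi_R*(\mu|_{\{|x|\le1/R\}})$. Then, for every $q\ge0$,*
$$\int(1+R|y|)^q|\kappa(y)|\,dy\le C_qR^r\beta,\qquad \|\chi_R*\mu\|_*\le CR^r\beta .$$
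*Also, if $\mathbb Ew(\xi)\le\beta\le1$, then $\|\chi_R*(\mathcal L(\xi)-\delta_0)\|_*\le CR\beta^{1/r}$.*

*Proof.* Let $P_x$ be the Taylor polynomial of degree $m$ in $x$ of $\chi_R(\cdot-x)$. Since $\int P_x\,d\mu=0$,
$$\kappa=\int_{|x|\le1/R}[\chi_R(\cdot-x)-P_x]\,d\mu-\int_{|x|>1/R}P_x\,d\mu .$$
In $L^1$ with weight $(1+R|y|)^q$, the two integrands have norms at most $C_q(R|x|)^r$ and $C_q(R|x|)^m$. On the respective domains, both are at most $C_qR^rw(x)$. This proves the first bound. The second follows because $(1+|x|)^p\le CR^rw(x)$ for $|x|>1/R$.

Finally, $\|\chi_R(\cdot-x)-\chi_R\|_*\le CR\min\{|x|,1\}+Cw(x)$ and $\min\{|x|,1\}^r\le w(x)$. Jensen's inequality gives the last claim. □

## 3 The exact invariance principle

*Proof of Theorem 1.1.* Put $K=(r+1)(r+4d+5)$, and let $\beta_0<1$ be a small constant. After dividing all steps by a constant multiple of $h$, we can choose numbers $\beta_t>0$ with
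$$\mathbb Ew(\xi_t)+\mathbb Ew(\xi_t')\le\beta_t,\qquad\sum_t\beta_t\le\beta_0 .$$
We must find a completion of bounded size.

*Step 1: nested partitions.* Put $u_t=\beta_1+\dots+\beta_t$. For $\ell\ge1$, call $t$ *marked at level $\ell$* if $(u_{t-1},u_t]$ contains a multiple of $2^{-K\ell}$. Let $\Pi_\ell$ be the partition into marked singletons and maximal runs of unmarked indices. Let $\Pi_0$ consist of one block.

The partitions are nested. There are at most $N_\ell=2^{K\ell+1}+1$ blocks in $\Pi_\ell$, and each has at most $2^{K+1}+1$ children. A block of $\Pi_\ell$ that is not a singleton has weight $\sum\beta_t\le2^{-K\ell}$. The index $t$ forms a singleton once $2^{-K\ell}\le\beta_t$.

Choose $L$ so that $\Pi_L$ consists of singletons. Let $\pi_\ell(t)$ be the last point of the block of $\Pi_\ell$ containing $t$. Thus $\pi_0(t)=k$ and $\pi_L(t)=t$.

*Step 2: confining the frequencies.* Let $Y$ be a random vector with all moments finite whose characteristic function vanishes outside the ball of radius $1/2$. For example, take a density proportional to $|\widehat\varphi|^2$, with $\varphi$ smooth and supported in the ball of radius $1/4$. Using independent copies of $Y$, and writing $B^+$ for the parent of a block $B$, set
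$$W=J_k(Y)+\sum_{\ell=1}^L2^{-\ell}\sum_{B\in\Pi_\ell}\big[J_{\max B}(Y_B)-J_{\max B^+}(Y_B)\big].$$
The term indexed by $B$ is supported in $B^+$, so boundedly many terms of each level overlap. With $q=\max\{p,2K\}$,
$$\|W\|_p\le C\sum_{\ell\ge0}2^{-\ell}N_\ell^{1/q}\|Y\|_q\le C .$$
If the characteristic function of $W$ is nonzero at $\theta$, then $|\theta_k|\le1/2$ and $|\theta_{\max B}-\theta_{\max B^+}|\le2^{\ell-1}$ for all $B\in\Pi_\ell$. It therefore vanishes outside
$$\Theta=\{\theta:\ |\theta_{\pi_\ell(t)}|\le2^\ell\ \text{ for all }\ell\le L\text{ and all }t\}.$$
On $\Theta$ we have in particular $|\theta_t|\le R_t:=2\beta_t^{-1/K}$.

It now suffices to find a signed measure $\psi$ of total mass zero such that the characteristic functions satisfy
$$\widehat S=\widehat{S'}\,e^{\widehat\psi}\ \text{ on }\Theta,\qquad\text{and}\qquad \operatorname{cost}(\psi)\le C. \tag{7}$$
Indeed, if $\mathcal L(U_0)*e^\psi=\mathcal L(V_0)$, then $\widehat S\,\widehat U_0\widehat W=\widehat{S'}\,\widehat V_0\widehat W$ everywhere. So $(U_0+W,V_0+W)$ is a completion.

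*Step 3: taking logarithms.* Put $\mu_t=\mathcal L(\xi_t)-\mathcal L(\xi'_t)$ and
$$a_t=\chi_{R_t}*(\mathcal L(\xi_t')-\delta_0),\qquad b_t=\chi_{R_t}*\mu_t .$$
Lemma 2.3 gives $\|a_t\|_*\le C\beta_t^{1/r-1/K}$ and $\|b_t\|_*\le C\beta_t^{1-r/K}$. Both are at most $1/4$ when $\beta_0$ is small. The logarithmic series in the Banach algebra gives
$$\log(\delta_0+a_t+b_t)-\log(\delta_0+a_t)=b_t+\omega_t,$$
where $\omega_t$ has total mass zero and
$$\|\omega_t\|_*\le2\|b_t\|_*(\|a_t\|_*+\|b_t\|_*)\le C\beta_t .$$
The last inequality uses $K\ge r(r+1)$. Since $\widehat\chi_{R_t}(\theta_t)=1$ on $\Theta$,
$$\widehat S(\theta)=\widehat{S'}(\theta)\exp\sum_t\big[\widehat\mu_t(\theta_t)+\widehat\omega_t(\theta_t)\big],\qquad\theta\in\Theta. \tag{8}$$

*Step 4: telescoping.* Let $F_{t,\ell}$ be the Fourier transform of $\mu_t$ restricted to $\{|x|\le2^{-\ell}\}$, and put $D_{t,\ell}=F_{t,\ell}-F_{t,\ell+1}$. Direct summation gives
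$$\begin{aligned}F_{t,0}(\theta_t)=F_{t,0}(\theta_k)+\sum_{\ell=0}^{L-1}\Big\{&\big[D_{t,\ell}(\theta_t)-D_{t,\ell}(\theta_{\pi_\ell(t)})\big]\\&+\big[F_{t,\ell+1}(\theta_{\pi_{\ell+1}(t)})-F_{t,\ell+1}(\theta_{\pi_\ell(t)})\big]\Big\}.\end{aligned} \tag{9}$$
Let $\kappa_{t,\ell}$ be the kernel of Lemma 2.3 for $\mu_t$ and $R=2^\ell$. On $\Theta$, every $F_{t,j}$ displayed on the right of (9) is evaluated in the ball of radius $2^j$. It can therefore be replaced by $\widehat\kappa_{t,j}$.

Consequently the exponent in (8) agrees on $\Theta$ with the transform of $\psi=\psi_*+\sum_{\ell<L}\psi_\ell$, defined as follows.

The measure $\psi_*$ is the sum over $t$ of the image of $\omega_t+\mu_t|_{\{|x|>1\}}$ under $J_t$ and the image of $\kappa_{t,0}$ under $J_k$. It has total mass zero, and $\int(1+\|x\|)^p\,d|\psi_*|\le C\sum\beta_t$. By Lemma 2.1 its cost is at most $C$.

The remaining measures are
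$$\psi_\ell=\int\big(\delta_{J_s(y)}-\delta_{J_{\pi_\ell(s)}(y)}\big)\,\nu_\ell(ds,dy).$$
An index $t$ contributes to $\nu_\ell$ the measure $\mu_t|_{\{2^{-\ell-1}<|x|\le2^{-\ell}\}}$ at time $t$, and the measure $\kappa_{t,\ell+1}$ at time $\pi_{\ell+1}(t)$. Both times lie in the block of $\Pi_\ell$ containing $t$. If this block is a singleton, both brackets in (9) vanish and we omit the contribution.

*Step 5: the cost of a level.* By Lemma 2.3 and Markov's inequality, the contribution of $t$ to $|\nu_\ell|$ has mass at most $C_q2^{r\ell}\beta_t$ against the weight $(1+2^\ell|y|)^q$, for every $q$. Put $a=2^{-\ell/2}$. Taking $q$ large gives
$$\int_{|y|>a}(|y|+|y|^p)\,d|\nu_\ell|\le C2^{-p\ell}.$$
By Lemma 2.1, the part of $\psi_\ell$ with $|y|>a$ costs at most $C2^{-\ell}$.

For the part with $|y|\le a$, put $\Lambda=2^{(r+1)\ell}$. Once $\ell$ exceeds a constant, its total variation is at most $\Lambda$, and each block has mass at most $\Lambda2^{-K\ell}\le\Lambda^{-4d-4}$. Lemma 2.2 with $N=N_\ell$ bounds its cost by $C\ell^32^{-\ell/2}$. Each of the boundedly many initial levels costs at most $C$ by Lemma 2.1. These bounds are summable, which proves (7). □

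*Proof of Corollary 1.2.* Let $\xi'_t$ be the Gaussian steps. For (a), we have $\mathbb E|\xi_t'|^p\le C(\mathbb E|\xi_t|^2)^{p/2}\le C\mathbb E|\xi_t|^p$. Apply Theorem 1.1 with $m=\max\{2,\lceil p\rceil-1\}$, using $w(x)\le|x|^p$.

For (b), take $m=p=2$, fix $h>0$, and put $e_t=\mathbb Ew(\xi_t/h)$. For every $\epsilon>0$,
$$\sum_te_t\le\epsilon h^{-3}\sum_t\mathbb E|\xi_t|^2+h^{-2}\sum_t\mathbb E\big[|\xi_t|^2;\,|\xi_t|>\epsilon\big].$$
Hence $\sum e_t\to0$. Also $\mathbb E|\xi_t/h|^2\le e_t^{2/3}+e_t$, so $\mathbb Ew(\xi_t'/h)\le Ce_t$ when $e_t\le1$. Theorem 1.1 eventually applies, and $h$ is arbitrary.

For (c), we have $X+V+G\overset d=X+S+U\overset d=X'+U+G$. The characteristic function of $G$ has no zeros, so $G$ cancels. The triangle inequality gives the bound on $W_p$. □

*Proof of Theorem 1.3.* Corollary 1.2 with exponent $r$ gives both upper bounds.

Let $\phi$ be the characteristic function of a step, and let $\kappa_r\ne0$ be its $r$-th cumulant. At $\vartheta=uk^{-1/r}$,
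$$\phi(\vartheta)^ke^{k\vartheta^2/2}\longrightarrow\exp\big(\kappa_r(iu)^r/r!\big)$$
locally uniformly in $u$. The limit differs from one for small $u>0$. Hence, for each small $u_0>0$ and all large $k$, the terminal values of every completion satisfy
$$|\widehat V_k(\vartheta)-\widehat U_k(\vartheta)|\ge c(u_0)\,|\widehat U_k(\vartheta)|,\qquad u_0/2\le u\le u_0. \tag{10}$$
The left side is at most $\vartheta W_1(U_k,V_k)$, and $|\widehat U_k(\vartheta)|\ge1-\vartheta\,\mathbb E|U_k|$. Therefore $\mathbb E|U_k|+\mathbb E|V_k|\ge ck^{1/r}$ for every completion.

For the completion in (1), choose $u_0$ so small that $|\widehat U_k(\vartheta)|\ge1/2$. Then (10) gives $W_1(U_k,V_k)\ge ck^{1/r}$. The choice $X=U$, $X'=V$ proves the second lower bound. □

## 4 Identification with elementary errors

Constants now depend on $d,\sigma,M,c_0,C_0$. Let $f,g,E,E'$ be admissible in one of the two moduli. Write $\Sigma,\Sigma'$ for the error covariances and $D=\Sigma-\Sigma'$.

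Both outputs have bounded third moments, by Rosenthal's inequality for centered sums [15]. Testing against quadratic monomials cut off at radius $R$ shows that their covariances differ by at most $C(R\delta+1/R)$. Hence
$$\|D\|_{\rm F}\le2\zeta+C\delta^{1/2}. \tag{11}$$
Splitting an integral at a small negative power of $\delta$ also shows that, for a function $\varrho$ on $\mathbb R^d$,
$$\|\varrho\|_\infty\le C\delta^{1/2},\quad\int|x|^3|\varrho|\le C\quad\Longrightarrow\quad\int(1+|x|^2)|\varrho|\le C\delta^{c}. \tag{12}$$

*Upper bound in (2).* The terminal values in Corollary 1.2(a) give laws $u,v,u',v'$, with third absolute moments at most $C\beta$, such that
$$E*u=\gamma_\Sigma*v,\qquad E'*u'=\gamma_{\Sigma'}*v'.$$
Put
$$f_1=f*v*u'*\gamma_{D_+},\qquad g_1=g*v'*u*\gamma_{D_-}.$$
Convolve both outputs with $u*u'*\gamma_Q$, where $Q=\sigma^2I-\Sigma+D_+=\sigma^2I-\Sigma'+D_-\succeq0$. This gives
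$$W_1(f_1*\gamma_{\sigma^2I},\,g_1*\gamma_{\sigma^2I})\le\delta .$$
By (11), $W_2(f,f_1)+W_2(g,g_1)\le C(\beta^{1/3}+\zeta^{1/2}+\delta^{1/4})$.

If $\delta=0$, then $f_1=g_1$. Otherwise we use the standard smoothing argument [5, 13]. Put $T=\sigma^{-1}\sqrt{\log(1/\delta)}$, and add to both laws the vector $Y/T$, with $Y$ as in Step 2. Since
$$|\widehat f_1-\widehat g_1|(\theta)\le\delta|\theta|e^{\sigma^2|\theta|^2/2},$$
Fourier inversion shows that the difference $\varrho$ of the smoothed densities satisfies the hypotheses of (12). Their squared $W_2$ distance is at most $2\int|x|^2|\varrho|$. Thus $W_2(f_1,g_1)\le C/T+C\delta^{c/2}\le C\lambda(\delta)$. □

*Upper bound in (3).* The case $\zeta=\tau=\delta=0$ follows from (11) and Gaussian cancellation. Otherwise put
$$T=\min\Big\{(\zeta+\tau)^{-1/3},\ (4\sigma)^{-1}\sqrt{\log(1/\delta)}\Big\}.$$
Then $\|D\|_{\rm F}\le CT^{-3}$. We show that $\Delta:=W_2(f,g)\le CT^{-3}$.

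Define real kernels $A,A'$ by
$$\widehat A(\theta)=\widehat\chi(\theta/T)\,\widehat E(\theta)\,e^{\theta^{\mathsf T}\Sigma\theta/2},\qquad \widehat{A'}(\theta)=\widehat\chi(\theta/T)\,\widehat{E'}(\theta)\,e^{\theta^{\mathsf T}\Sigma\theta/2}.$$
For complex $|\theta|\le3T$, the quantity $\tau|\theta|$ is small. Expanding each factor of $\widehat E$ gives
$$|\log\widehat E(\theta)+\theta^{\mathsf T}\Sigma\theta/2|\le C\tau|\theta|^3\le C,$$
and likewise for $E',\Sigma'$. Cauchy's estimates bound every derivative of $\widehat A(T\,\cdot)$ and $\widehat{A'}(T\,\cdot)$. Therefore
$$\int(1+T|y|)^q(|A|+|A'|)\,dy\le C_q\qquad\text{for every }q. \tag{13}$$
Both kernels have mass one and mean zero. Their second-moment matrices are $0$ and $-D$. The function $\varrho=f*A-g*A'$ has transform bounded by $2T\delta e^{2\sigma^2T^2}\le2T\delta^{7/8}$ and supported in $|\theta|\le2T$. So (12) applies to it.

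Let $\nabla\Phi$ be the Brenier map from $f$ to $g$. Caffarelli's theorem [1, 4] states that it is $\sqrt{C_0/c_0}$-Lipschitz under our curvature bounds. Put $u(x)=\Phi(x)-\Phi(0)-|x|^2/2$. Convexity of $\Phi$ gives $u(\nabla\Phi(x))-u(x)\ge|\nabla u(x)|^2/2$. The Lipschitz bound gives $|\nabla u(\nabla\Phi(x))|\le C|\nabla u(x)|$. Hence
$$\int u\,(g-f)\ge\Delta^2/2,\qquad\|\nabla u\|_{L^2(f)}+\|\nabla u\|_{L^2(g)}\le C\Delta . \tag{14}$$
Since $\nabla u$ is Lipschitz and $\Delta\le C$, we also have $|\nabla u(x)|\le C(1+|x|)$.

Let $H(y)=\int u(x+y)f(x)\,dx$. Integration by parts gives
$$D^2H(0)=-\int\nabla u\otimes\nabla f,\qquad D^3H(y)=\int\nabla u(x)\otimes D^2f(x-y)\,dx .$$
The curvature bounds imply uniform Gaussian tails and $|\nabla\log f(x)|\le C(1+|x|)$. They also imply $|D^2f(x-y)|\le Ce^{C|x|}f(x)$ for $|y|\le1$. By Cauchy–Schwarz, $|D^2H(0)|\le C\Delta$, and $|D^3H(y)|\le C\Delta$ for $|y|\le1$. For all $y$ we have $|D^3H(y)|\le C(1+|y|)$. Taylor's formula and (13) now give
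$$\Big|\int u\,(f*A-f)\Big|=\Big|\int[H(y)-H(0)]A(y)\,dy\Big|\le C\Delta T^{-3}+CT^{-6}.$$
The same estimate holds for $g$ and $A'$, because $\|D\|_{\rm F}\le CT^{-3}$. By (12), $|\int u\varrho|\le C\delta^c\le CT^{-6}$. Substituting into (14) gives $\Delta^2\le C\Delta T^{-3}+CT^{-6}$, as required. □

*Matching lower bounds.* It suffices to attain each term separately.

*The term $\beta^{1/3}$.* Take a bounded real step law with mean zero, variance one and nonzero third moment. Let $k=\lceil C\beta^{-2}\rceil$ with $C$ large. The errors $\sigma k^{-1/2}S_ke_1$ and $\sigma k^{-1/2}G_ke_1$ belong to $\mathcal E_\beta$.

Take the completion (1) with $p=3$. Its terminal values have equal means and variances. Subtract the common mean and multiply by $\sigma k^{-1/2}$. This gives variables $U^\circ,V^\circ$ with third absolute moments $O(\beta)$.

Let $\epsilon_1,\dots,\epsilon_d$ be independent signs, and put $\alpha^2=1-\operatorname{Var}U^\circ$. The latent vectors
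$$(\alpha\epsilon_1+U^\circ,\epsilon_2,\dots,\epsilon_d),\qquad(\alpha\epsilon_1+V^\circ,\epsilon_2,\dots,\epsilon_d)$$
produce identical outputs with the respective errors. They lie in $\mathcal P_0$ for small $\beta$, because $M>d^{3/2}$. By (10) with $u_0$ small, $|\widehat{U^\circ}-\widehat{V^\circ}|\ge c$ on a frequency interval $[T/2,T]$ with $T\asymp k^{1/6}$. This interval contains a multiple of $\pi/\alpha$, where the characteristic function of $\alpha\epsilon_1$ has modulus one. The latent $W_1$ distance is therefore at least $c/T\ge c\beta^{1/3}$.

*The term $\tau$.* Let $\xi$ be a standard normal variable conditioned on $[0,b]$ and then centered. For a large fixed $b$ we have $\mathbb E\xi^3\neq0$, since the half-normal law is skewed. Fix a small $v\le\sigma$, put $k=\lceil(bv/\tau)^2\rceil$, and let $Z=vk^{-1/2}\sum_{t\le k}\xi_t$ for independent copies $\xi_t$. Its variance $s$ is at most $v^2$.

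Densities of the form "Gaussian times log-concave" are closed under convolution, and the Gaussian variances add [18]. Hence the density $f_1$ of $Z+N(0,1-s)$ satisfies
$$(1+v^2)^{-1}\le(-\log f_1)''\le(1-v^2)^{-1},$$
where the upper bound holds for any convolution with $N(0,1-s)$. For small $v$, the law $f=f_1\otimes N(0,I_{d-1})$ lies in $\mathcal F_0$.

The latent law $f$ with error $N(0,s)e_1$ has the same output as the latent law $\gamma_I$ with error $Ze_1$. Both errors lie in $\mathcal B_\tau$. The third moments of the first latent coordinates differ by at least $c\tau$, and their fourth moments are bounded. Cauchy–Schwarz gives $W_2(f,\gamma_I)\ge c\tau$.

*The terms in $\zeta$.* Put $t=\zeta/\sqrt d$. The latent–error pairs $(f,\gamma_{\sigma^2I})$ and $(f*\gamma_{tI},\gamma_{(\sigma^2-t)I})$ have the same output. For $f$ uniform on $\{-1,1\}^d$, the latent distance is at least $c\zeta^{1/2}$. For $f=\gamma_I$, it is at least $c\zeta$.

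*The terms in $\delta$.* Let $f_T$ have density
$$1+\alpha\big[\sin(Tx_1)-Te^{(1-T^2)/2}\sin x_1\big]$$
with respect to $\gamma_I$. The perturbation is odd and orthogonal to $x_1$. It therefore preserves the mass, mean, covariance and third absolute moment. With $\alpha=1/3$ we have $f_T\in\mathcal P_0$. With $\alpha=cT^{-2}$ and $c$ small we have $f_T\in\mathcal F_0$.

Testing against $\sin(Tx_1)/T$ gives $W_2(f_T,\gamma_I)\ge c\alpha/T$ for large $T$. The convolution of $e^{iTx_1}\gamma_I$ with $\gamma_{\sigma^2I}$ has modulus $e^{-\sigma^2T^2/(2+2\sigma^2)}\gamma_{(1+\sigma^2)I}$. Hence
$$\int(1+|x|)\,\big|(f_T-\gamma_I)*\gamma_{\sigma^2I}\big|\le Ce^{-cT^2}. \tag{15}$$
Taking $T=C/\lambda(\delta)$ gives the terms $\lambda(\delta)$ and $\lambda(\delta)^3$. This proves Theorem 1.4. □

## 5 Statistical consequences

*Proof of Theorem 1.5.* Let $Q=f*E$, and let $Q_n$ be the empirical law. Second moments are uniformly bounded, so $\mathbb EW_1(Q_n,Q)\le Cn^{-b}$ with $b=1/(4d+4)$ [19, Lemma 5.1]. Put $\delta_n=n^{-b/2}$.

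Choose a sequence of admissible pairs whose outputs are $W_1$-dense among all admissible outputs. Select the first pair whose output distance from $Q_n$ is within $\delta_n$ of the infimum, and let $\widehat f$ be its latent law. This estimator is measurable. Outside an event of probability at most $C\delta_n$, the selected output is within $3\delta_n$ of $Q$. Theorem 1.4 then bounds $W_2(\widehat f,f)$ by the stated rate. Both latent classes have bounded $W_2$ diameter, so the exceptional event is negligible.

For the lower bounds, the pairs constructed for $\beta$, $\tau$ and $\zeta$ have identical outputs. For the oscillating pair, take $T^2=C\log n$ in (15). The two $n$-sample laws are then within total variation distance $1/2$. Le Cam's two-point bound gives each term of the rate, and their maximum is comparable to their sum. □

The completions depend on the laws of the elementary errors. They enter only the analysis, so the estimator needs no knowledge of those laws beyond the error class.
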